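# Recovering the Oracle Brier Score under Dependent Censoring from a Random Fraction of Many Weak, Arbitrarily Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Censoring becomes dependent when features that affect both the event and dropout go unrecorded. The Brier score of a survival model is then generally not identified, and existing corrections assume a copula. We show that a random sample of the features can replace the copula. Suppose that censoring is independent given all features and that the hazards have an integrable bound. Suppose also that the features act through boundedly many additive indices, with an unknown Lipschitz link and a bounded sum of squared effects. The evaluator receives each feature with known probability $p>0$, in one draw shared by all individuals. From the observable distribution we construct a score whose expected error for the oracle integrated Brier score tends to zero with the largest individual effect. This holds simultaneously for all models that predict from covariates fixed before the draw, and uniformly over **all joint distributions of the features**. The construction also recovers the joint survival function of the event and censoring times. Under the same assumptions, inverse probability of censoring weighting stays biased and knowledge of $p$ is necessary. We obtain no convergence rate.

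## 1 Introduction

A survival model is usually judged by its integrated Brier score (IBS), estimated with inverse probability of censoring weighting (IPCW). This requires the event time $E$ and the censoring time $C$ to be independent given the observed covariates. The requirement can fail when a common cause is omitted, and censored data cannot reveal the failure (Tsiatis, 1975).

Lillelund, Qi and Greiner (2026) address this problem with an Archimedean copula. Their metric estimates a surrogate of the oracle IBS, the score that uncensored event times would give. They list the non-identifiability of the copula as a limitation. To test the metric, they keep the covariates of a real dataset, simulate $E$ and $C$ from two Cox models, and then hide features. In one design, a random 25% of the features remain.

That design contains information that a copula model does not use: the visible features are a random sample of the causes of dependence. Does this sample determine the oracle score? The main obstacle is that real features are dependent. Visible features partly reveal hidden ones, a single feature may be a proxy for thousands of others, and a group may become informative only after enough of it is seen.

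**Contribution.** We show that the answer is asymptotically yes when the features have small individual effects on boundedly many additive indices (Definition 3.1). For any fixed known sampling probability, one draw of held-out features determines the oracle IBS up to an error that vanishes with the largest effect (Theorem 3.3). No copula, proportional hazards structure or exclusion restriction is assumed. Nothing is assumed about the dependence among the features, not even a bound on the eigenvalues of their covariance. Section 4 applies the theorem to the random selection design and proves that the sampling probability must be known.

## 2 Background and related work

### 2.1 Survival data

An individual has covariates $X$, which are always observed, and further features $W=(W_1,\dots,W_d)$. All take values in standard Borel spaces. For $U\subseteq[d]$, write $W_U=(W_j)_{j\in U}$. The observed outcome is $T=\min(E,C)$ and $\delta=\mathbf 1\{E\le C\}$. We scale the evaluation horizon to $[0,1]$ and put

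$$S(t,c\mid X)=\Pr(E>t,\ C>c\mid X).$$

A *forecast* is a measurable function $G(t\mid X)\in[0,1]$. Its oracle score is

$$\mathrm{IBS}(G)=\int_0^1\mathbb E\big(\mathbf 1\{E>t\}-G\big)^2dt=\int_0^1\mathbb E\big[G^2+(1-2G)\,S(t,0\mid X)\big]\,dt. \tag{2.1}$$

### 2.2 Identification under dependent censoring

IPCW estimates (2.1) under conditionally independent censoring (Graf et al., 1999; Gerds and Schumacher, 2006). With unrestricted dependence only bounds are available, and Komiyama and Matsuda (2026) derive the sharp bounds for the IBS.

Point identification of survival curves has been obtained from several kinds of structure:

- a known copula (Zheng and Klein, 1995);
- proportional hazards restrictions (Heckman and Honoré, 1989; Abbring and van den Berg, 2003);
- parametric copulas with parametric margins (Czado and Van Keilegom, 2023);
- an Archimedean copula with an excluded covariate (Tedesco, 2026).

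In our setting the omitted features may depend on the recorded ones in any way. The residual copula need not be Archimedean and may vary with the covariates.

### 2.3 Randomly selected covariates

Treating observed covariates as a random subset of the relevant ones is an idea of Altonji, Elder and Taber (2005), who use it in models with linear indices. Diegert, Masten and Poirier (2026) use covariate sampling to compare sensitivity parameters in linear regression, under conditions on the covariance matrix. Closest in spirit, Loh and Vansteelandt (2021) drop measured confounders and extrapolate the resulting estimates with splines, a procedure they describe as heuristic. We take the sampling model from this literature. We add a recovery theorem that allows an unknown nonlinear link and is uniform over the law of the features.

## 3 The audited Brier score

### 3.1 Definition

We write $\mathrm{TV}$ for total variation distance, normalized to lie in $[0,1]$.

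**Definition 3.1.** A *weak-index model* with parameters $(\Lambda,k,\Gamma,\kappa,\gamma)$ is a law of $(X,W,E,C)$ satisfying two conditions.

**(A1)** $E$ and $C$ are independent given $(X,W)$. They have conditional hazards on $[0,1]$ whose sum is at most $\bar\lambda(X,W)$, where $\mathbb E\bar\lambda\le\Lambda$.

**(A2)** There is an index $\eta=\sum_j g_j(X,W_j)\in\mathbb R^k$ such that, almost surely,

$$\sum_j|g_j|^2\le\Gamma,\qquad \max_j|g_j|^2\le\kappa.$$

There is also a probability kernel $Q$ with $\mathrm{TV}(Q(x,u),Q(x,u'))\le|u-u'|$ and

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(T,\delta\mid X,W),\ Q(X,\eta)\big)\le\gamma.$$

The functions $g_j$, the link $Q$ and the law of $(X,W)$ are unknown. The parameter $\gamma$ allows misspecification and is zero when the index model is exact. The effect of $X$ need not be small.

The *audit set* $A\subseteq[d]$ contains each $j$ independently with known probability $p$. It is drawn once, after the model is fixed. The evaluator knows the law of $(X,W_A,T,\delta)$. Features outside $A$ are observed for nobody.

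By Lemma A.1, $S(t,c\mid X)$ is approximately a fixed linear combination of moments

$$\theta(X)=\mathbb E[f_1\cdots f_m\mid X],\qquad f_l=\mathbb E[Y_l\mid X,W], \tag{3.1}$$

where the $Y_l\in[0,1]$ are known functions of $(T,\delta)$. For $m\ge2$ these moments involve the hidden features. We estimate them in three steps.

**Probes.** The tuning parameters are a depth $D$, rates $q_1,\dots,q_D$, and polynomials $\pi_r(z)=\sum_{l=1}^{L_r}c_{r,l}z^l$. Appendix A.3 chooses them. A *base set* $B$ contains each feature independently with probability $p/2$. A *level-$r$ probe* consists of independent uniform labels $\xi_1,\dots,\xi_d\in[0,1]$ and an independent rate $\rho$, uniform on $[q_r,2q_r]$. Its set is $V=\{j:\xi_j\le\rho\}$.

**Nested regressions.** Let $P_U=\mathbb E[\,\cdot\mid X,W_U]$. Define

$$\mathsf R_0(U)=P_U,\qquad \mathsf R_r(U)=\sum_{l=1}^{L_r}c_{r,l}\,\mathsf R_{r-1}(U\cup V_l)\cdots\mathsf R_{r-1}(U\cup V_1). \tag{3.2}$$

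Each occurrence of $\mathsf R_r$ creates $L_r$ new independent level-$r$ probes and $L_r$ occurrences of $\mathsf R_{r-1}$. These are shared by the terms of its sum. Using $m$ separate occurrences of $\mathsf R_D(B)$, and letting $Y_l$ act by multiplication, form

$$\mathbb E\big[\mathsf R_D(B)\,Y_m\cdots\mathsf R_D(B)\,Y_1\,1\ \big|\ X\big]. \tag{3.3}$$

**Trimming.** Expand (3.3) into a linear combination of words in the $P_U$ and $Y_l$, and evaluate each word from right to left. Whenever $P_U$ is to be applied to a function $x$, apply $P_{U\setminus H}$ instead, where

$$H\ \text{ minimizes }\ \mathbb E[(P_{U\setminus H}x)^2\mid X]\ \text{ over }|H|\le h.$$

Thus the $h$ features that matter most for predicting $x$ are discarded. Average the result over all probe rates and over $h=2^i$, with $i$ uniform on $\{1,\dots,I\}$ and $I=\lfloor\frac14\log_2(1/\kappa)\rfloor$. This defines $\widehat\theta(X)$.

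Call a feature *used* if it lies in $B$ or has a label at most $2q_r$ in some level-$r$ probe. The probability $p_*$ of being used satisfies

$$p_*\le\frac p2+\sum_{r=1}^D2q_r\,mL_rL_{r+1}\cdots L_D. \tag{3.4}$$

Our tuning makes the right side at most $p$. The evaluator declares each $j\in A$ used with probability $p_*/p$, and draws its labels and its membership of $B$ conditionally on being used. All other features are unused. This reproduces the required joint law of the sets while reading only $W_A$.

**Definition 3.2.** Let $\widehat S(t,c\mid X)$ be the linear combination from Lemma A.1, with each $\theta$ replaced by $\widehat\theta$, clipped to $[0,1]$. The *audited Brier score* is

$$\mathrm{IBS}_{\mathrm{Aud}}(G)=\int_0^1\mathbb E\big[G^2+(1-2G)\,\widehat S(t,0\mid X)\big]\,dt,$$

where the expectation is over the individual.

### 3.2 Theoretical analysis

In the following statements, expectations include the audit set and the evaluator's randomization.

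**Theorem 3.3.** For every $\varepsilon>0$ and $\Lambda<\infty$ there is $K<\infty$ with the following property. For every $k$, $\Gamma$ and $p\in(0,1]$, there are tuning parameters and $\kappa>0$ such that every weak-index model with parameters $(\Lambda,k,\Gamma,\kappa,\gamma)$ satisfies

$$\sup_{t,c\in[0,1]}\mathbb E\big|\widehat S(t,c\mid X)-S(t,c\mid X)\big|\le\varepsilon+K\sqrt\gamma$$

and

$$\mathbb E\,\sup_G\big|\mathrm{IBS}_{\mathrm{Aud}}(G)-\mathrm{IBS}(G)\big|\le\varepsilon+K\sqrt\gamma.$$

The second supremum is over all forecasts based on $X$. The tuning parameters and $\kappa$ do not depend on $d$, $g_j$, $Q$, $\gamma$ or the law of $(X,W)$.

In particular, selecting the candidate with the lowest audited score loses at most $2(\varepsilon+K\sqrt\gamma)$ in expected oracle IBS.

**Corollary 3.4.** Suppose in addition that $X$ and $W$ take finitely many values. Compute the construction from the empirical law of $N$ independent instances. For each fixed model, both bounds hold for the limit superior as $N\to\infty$.

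Appendix A contains the proofs. They rest on three ideas.

First, average $P_V$ over sets $V$ of rate $q$. The index lies essentially in the part of the spectrum of this average above a constant multiple of $q$. Ordinary backfitting would need a large multiple of $1/q$ steps to recover it, and would read nearly every feature. A Chebyshev polynomial needs only about $q^{-1/2}$ steps, and so reads a fraction of order $\sqrt q$. This is the square-root saving of Nisan and Szegedy (1994).

Second, that fraction can be made arbitrarily small, so the construction can be nested. Depth $D$ recovers polynomials of degree $D$ in the index, and hence an unknown link. Sublinear approximation of bounded-order interactions has an analogue in quantum query complexity (Ambainis, 2007). The initial conditioning on $B$ is borrowed from pinning arguments (Montanari, 2008).

Third, a single draw of a probe must behave like the average over all draws. Proxies and sudden gains of information can prevent this. Trimming removes the first problem, and averaging over the rate removes the second. Trimming is nonlinear, but we show that at a random dyadic scale it becomes linear in the limit.

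## 4 Application to random feature selection

### 4.1 Setup

Consider two Cox models with linear predictors $\sum_j\beta_{E,j}W_j$ and $\sum_j\beta_{C,j}W_j$, where $W\in[-1,1]^d$ has any law. Assume (A1). Exponential laws with rates $e^a$ and $e^{a'}$ are within $|a-a'|/e$ in total variation, because the derivative of the density in $a$ has $L^1$ norm $2/e$. Cox times are fixed transformations of such exponentials. Hence (A2) holds with

$$k=2,\qquad\gamma=0,\qquad\Gamma=\sum_j(\beta_{E,j}^2+\beta_{C,j}^2),\qquad\kappa=\max_j(\beta_{E,j}^2+\beta_{C,j}^2).$$

This is the generating mechanism of Lillelund, Qi and Greiner (2026).

Now suppose that, in any weak-index model, a single set $\mathcal A$ is recorded at known rate $p$ and must serve both learner and evaluator. Fix $0<p_0\le p$. Hold out each recorded feature with probability $p_0/p$, and let $A_0$ contain the other recorded features. Compute the audited score with $(X,W_{A_0})$ as covariates and the held-out features as the audit set.

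### 4.2 Results and takeaways

**Any fixed held-out fraction suffices.**

**Corollary 4.1.** Fix $\varepsilon\in(0,1)$, $\Lambda,k,\Gamma$ and $p_0$. There is $\kappa>0$ such that the following hold in every weak-index model with these parameters and $\gamma=0$.

(a) For every $p\ge p_0$, the expected largest IBS error over forecasts based on $(X,W_{A_0})$ is at most $\varepsilon$.

(b) If $p_0=\varepsilon^3/2$, the expected largest error over forecasts based on all of $(X,W_{\mathcal A})$ is at most $2\varepsilon$, for every $p$ outside a model-dependent set of Lebesgue measure at most $\varepsilon$.

**Weak features still cause substantial bias.** The next result shows that the correction does not disappear as $\kappa\to0$.

**Proposition 4.2.** Let $X$ be constant, let the $W_j$ be independent uniform signs, and let both hazards equal $e^\eta$ with $\eta=d^{-1/2}\sum_jW_j$. This model has parameters $(4,1,1,1/d,0)$. There is $c_0>0$, independent of $d$, such that the following hold for the forecast $G\equiv0$.

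(a) At recording rate $p$, IPCW with the population Kaplan–Meier censoring curve given $W_{\mathcal A}$ has expected bias at least $c_0(1-p)$.

(b) Let $p<p'\le1$. Any rule given only the names of the recorded features and the law of $(W_{\mathcal A},T,\delta)$ has expected error at least $c_0(1-p/p')/2$, either in this model at rate $p$ or in a model with the same parameters at rate $p'$.

Part (b) covers every procedure that fits a copula to the recorded data without using $p$, however flexible the copula family.

## 5 Discussion

### 5.1 Main findings and implications

When dependent censoring comes from many weak index effects, knowing how the features were sampled asymptotically determines the oracle IBS. It also determines the joint survival function of $(E,C)$ on the evaluation horizon, which a copula model would have to postulate in part. The dependence among the features need not be modeled.

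This is consistent with Tsiatis (1975). An independent-censoring model always reproduces the observed data, but it is built after the recorded set is known. The guarantee here concerns a model fixed before that set is drawn.

### 5.2 Limitations and future work

Theorem 3.3 is an identification result. Its compactness argument gives no explicit $\kappa$, and the coefficients in (3.2) are very large. We make no claim of accuracy on benchmarks with a few dozen features. Finding the optimal rate and a stable estimator remains open, as does removing the exceptional rates in Corollary 4.1(b).

The assumptions are substantive. A single strong hidden cause can recreate the usual non-identifiability. Selection of features by importance with unknown probabilities is not covered.

### 5.3 User guide

The result suggests holding out features as well as test instances. One lists the candidate common causes, records the strong ones in $X$, and randomly samples the rest for the evaluator. Known unequal probabilities bounded below by $p$ can be reduced to the equal case by thinning. A uniform sample of exactly $\lceil pd\rceil$ out of a known number $d$ of features can be thinned to a Bernoulli sample of rate $p/2$, except with probability at most $e^{-pd/6}$.

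## Appendix A: Theoretical properties and derivations

### A.1 Reduction to moments

**Lemma A.1.** Given $\varepsilon$ and $\Lambda$, there are finitely many outcome events and a finite family of polynomials $\Psi_{t,c}$, piecewise constant in $(t,c)$, with the following property. Under (A1), the vector $f$ of conditional probabilities of these events given $(X,W)$ satisfies

$$\mathbb E\big|S(t,c\mid X)-\mathbb E[\Psi_{t,c}(f)\mid X]\big|\le\varepsilon/2\qquad(t,c\in[0,1]).$$

*Proof.* Put $t_l=l/J$. Conditionally on $(X,W)$, let $e_l$ and $e'_l$ be the probabilities of an observed event and an observed censoring in $(t_{l-1},t_l]$. Let $n_l$ be the probability that $T>t_{l-1}$. For a constant $\Lambda'$, define

$$\Phi_{t,c}=\exp\Big(-\sum_{t_l\le t}\frac{e_l}{n_l\vee e^{-\Lambda'}}-\sum_{t_l\le c}\frac{e'_l}{n_l\vee e^{-\Lambda'}}\Big).$$

Suppose $\bar\lambda\le\Lambda'$. Then $n_l\ge e^{-\Lambda'}$. Moreover, $e_l/n_l$ equals the integral of the event hazard over the cell, times a factor in $[e^{-\Lambda'/J},1]$. The same holds for censoring. Conditional independence therefore gives

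$$|\Phi_{t,c}-\Pr(E>t,C>c\mid X,W)|\le(\Lambda'^2+2\Lambda')/J.$$

The event $\bar\lambda>\Lambda'$ has probability at most $\Lambda/\Lambda'$, and on it the error is at most one. Choose $\Lambda'$ and then $J$ to make the mean error at most $\varepsilon/4$. Finally, approximate the finitely many continuous functions $\Phi_{t,c}$ on $[0,1]^{3J}$ by polynomials, uniformly within $\varepsilon/4$. ∎

The main work is the following proposition.

**Proposition A.2.** Let $X$ be constant and fix $m,k,\Gamma,p,\varepsilon$. There are tuning parameters making the right side of (3.4) at most $p$ such that, for all sufficiently small $\kappa$,

$$\mathbb E|\widehat\theta-\theta|\le\varepsilon+m^2\sqrt\gamma.$$

This holds for every law satisfying (A2), all $Y_1,\dots,Y_m\in[0,1]$, and every measurable rule for breaking ties in the trimming step.

Until its proof is complete, $X$ is constant. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2$ of one individual $(W,T,\delta)$.

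### A.2 Ideal operators

A *policy* of depth zero is a set of features. A policy $\sigma$ of depth $r$ assigns a policy $\sigma(V)$ of depth $r-1$ to each $V\subseteq[d]$. Its *size* is the largest cardinality of the sets at its leaves. Unions and inclusions of policies are taken leaf by leaf.

For $\vartheta\in(0,1]$, put $a_r=\vartheta q_r$ and $\phi_r(z)=z/(z+a_r)$. Define positive contractions by

$$R_0^\sigma(U)=P_{U\setminus\sigma},\qquad M_r^\sigma(U)=\mathbb E_V\,R_{r-1}^{\sigma(V)}(U\cup V),\qquad R_r^\sigma(U)=\phi_r\big(M_r^\sigma(U)\big),$$

where $\mathbb E_V$ averages over a level-$r$ probe. Inversion reverses the order of positive invertible operators, so $\phi_r$ is operator monotone. By induction, these operators increase with $U$ and decrease with $\sigma$. The same induction gives

$$R_r^{\sigma\cup\{j\}}(U\cup\{j\})\le R_r^\sigma(U), \tag{A.1}$$

where $j$ is added to every leaf.

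**Lemma A.3.** Given $m,k,\Gamma,p$ and $\varepsilon'>0$, there are $D$ and $\vartheta$ with the following property. Fix any $q_1,\dots,q_D\in(0,1/2]$ and $K_0<\infty$. Then, as $\kappa\to0$,

$$\Big(\mathbb E\big\|(\mathrm{Id}-R_D^\sigma(B))\,\psi(\eta)\big\|^2\Big)^{1/2}\le\varepsilon'+o(1).$$

This is uniform over indices as in (A2), $m$-Lipschitz functions $\psi:\mathbb R^k\to[0,1]$, and policies of size at most $K_0\kappa^{-1/4}$. The policy may depend on $B$ and other randomness, but not on the individual.

*Proof.* **Step 1: polynomial approximation.** Let

$$\eta_0=\frac2p\sum_{j\in B}g_j,\qquad\Delta=\eta-\eta_0.$$

Given $W$, the vector $\Delta$ is a sum of independent centered terms. By Hoeffding's lemma, for each $a$, $\mathbb Ee^{a|\Delta|}$ is bounded in terms of $a,k,\Gamma,p$ alone.

Fix a Schwartz probability density on $\mathbb R^k$ whose Fourier transform is supported in the unit ball. Let $\psi_b$ be the convolution of $\psi$ with this density at bandwidth $b$. Then $\|\psi-\psi_b\|_\infty=O(mb)$. Bernstein's inequality says that a bounded function with spectrum in the ball of radius $1/b$ has directional derivatives bounded by $1/b$ times its supremum. Iterating it gives

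$$|\nabla^l\psi_b(u)[v_1,\dots,v_l]|\le b^{-l}|v_1|\cdots|v_l|.$$

The Taylor polynomial

$$F_D=\sum_{l=0}^D\frac1{l!}\nabla^l\psi_b(\eta_0)[\Delta,\dots,\Delta]$$

therefore satisfies

$$|\psi_b(\eta)-F_D|\le\frac{(|\Delta|/b)^{D+1}}{(D+1)!}\le2^{-D-1}e^{2|\Delta|/b}.$$

Choose $b$ and then $D$ so that $\mathbb E\|\psi(\eta)-F_D\|^2\le(\varepsilon'/2)^2$.

**Step 2: an unbiased representation.** Take independent probes $(\rho_r,V_r)$, one at each level, and set

$$\Delta_r=\frac1{\rho_r}\sum_{j\in V_r}g_j-\eta_0,\qquad F_0=\sum_{l=0}^D\frac1{l!}\nabla^l\psi_b(\eta_0)[\Delta_1,\dots,\Delta_l].$$

Given $(W,B)$, the $\Delta_r$ are independent, with mean $\Delta$ and second moment at most $|\Delta|^2+\Gamma/q_r$. Let $F_r$ be the average of $F_0$ over probes $1,\dots,r$. By multilinearity, this replaces $\Delta_1,\dots,\Delta_r$ by $\Delta$, in agreement with the definition of $F_D$. Hence

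$$\mathbb E\|F_r\|^2\le K_1\prod_{s>r}q_s^{-1}, \tag{A.2}$$

where $K_1$ is a uniform bound on $e^{2/b}\,\mathbb E(1+\Gamma+|\Delta|^2)^D$. The constant $K_1$ does not depend on the $q_r$.

Define $F_0^\sigma$ by deleting, from $\eta_0$ and from every probe sum, the features in the leaf of $\sigma$ selected by $(V_D,\dots,V_1)$. Let $F_r^\sigma$ be its successive averages. The deletion changes $\eta_0$ and each $\Delta_r$ by $O(\kappa^{1/4})$, since each $|g_j|\le\sqrt\kappa$. The derivative bounds give

$$|F_0^\sigma-F_0|\le O(\kappa^{1/4})\prod_r(1+|\Delta_r|).$$

By Jensen's inequality, $\mathbb E\|F_r^\sigma-F_r\|^2\to0$ for every $r$.

**Step 3: the operator bound.** For a positive contraction $R$, put

$$[x]_R=\sup_y\{2\langle y,x\rangle-\langle y,Ry\rangle\}=\int z^{-1}\,d\mu_x(z),$$

where $\mu_x$ is the spectral measure of $R$ at $x$. The first formula shows that $[x]_R$ is jointly convex in $(x,R)$. The second gives

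$$[x]_{\phi_r(M)}=\|x\|^2+a_r[x]_M,\qquad\|x-Rx\|^2\le[x]_R-\|x\|^2,$$

the inequality following from $(1-z)^2\le z^{-1}-1$ on $(0,1]$.

The projection at each leaf fixes $F_0^\sigma$, so there $[F_0^\sigma]=\|F_0^\sigma\|^2$. Apply convexity and the displayed identity at levels $1,\dots,D$ in turn. Together with (A.2), this gives

$$\mathbb E\|(\mathrm{Id}-R_D^\sigma(B))F_D^\sigma\|^2\le\sum_{r=0}^{D-1}a_{r+1}\cdots a_D\,\mathbb E\|F_r^\sigma\|^2\le DK_1\vartheta+o(1).$$

Choose $\vartheta\le1$ with $DK_1\vartheta\le(\varepsilon'/2)^2$. Since $\mathrm{Id}-R_D^\sigma(B)$ is a contraction, Step 1 completes the proof. ∎

### A.3 Choice of the tuning parameters

Take $D$ and $\vartheta$ from Lemma A.3 with $\varepsilon'=\varepsilon/(4m)$. Let $\mathrm{Ch}_L$ be the Chebyshev polynomial of degree $L$. For a tolerance $\tau_r\in(0,1]$, set

$$L_r=\big\lceil a_r^{-1/2}\log(2/\tau_r)\big\rceil,\qquad\pi_r(z)=\frac z{z+a_r}\Big(1-\frac{\mathrm{Ch}_{L_r}(1-2z)}{\mathrm{Ch}_{L_r}(1+2a_r)}\Big).$$

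The bracket vanishes at $z=-a_r$, so $\pi_r$ is a polynomial of degree $L_r$ with no constant term. For $a\le1$ we have $\mathrm{Ch}_L(1+2a)\ge\frac12(1+2\sqrt a)^L\ge\frac12e^{L\sqrt a}$. Therefore

$$\sup_{[0,1]}|\pi_r-\phi_r|\le\tau_r. \tag{A.3}$$

Suppose that (3.3) is expanded only down to the occurrences of $\mathsf R_r$, and that contractions are substituted for them. Changing each contraction by at most $\tau\le1$ in norm changes the resulting operator by at most $K'_r\tau$. The constant $K'_r$ depends only on $m$ and $\pi_{r+1},\dots,\pi_D$.

We can therefore choose the parameters in the order $r=D,D-1,\dots,1$. First take $\tau_r$ with $K'_r\tau_r\le\varepsilon/(4D)$. Then take $q_r$ so small that

$$2q_r\,mL_r\cdots L_D\le p/(2D).$$

This is possible because $q_rL_r=O(\sqrt{q_r})$ once $\vartheta$ and $\tau_r$ are fixed. The right side of (3.4) is now at most $p$.

### A.4 Trimming is asymptotically linear

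Keep these parameters fixed. Consider any sequence of models with $\kappa_n\to0$, so that $I_n\to\infty$. All limits in $n$ are taken along a fixed free ultrafilter.

The *auxiliary variables* are $B$, all labels and rates in (3.3), and the scale index $i$, with $h=2^i$. A *field* is a sequence $x=(x_n)$ of measurable functions from the auxiliary variables to the $n$th $L^2$ space, with $\|x_n\|$ bounded by one constant. Let $\mathcal H$ be the Hilbert completion of the fields, modulo null fields, under

$$\|x\|_{\mathcal H}^2=\lim_n\mathbb E\|x_n\|^2.$$

Define $\mathcal L$ in the same way from bounded scalar sequences and the seminorm $\lim_n\mathbb E|\cdot|$. By Cauchy–Schwarz, the pointwise inner product extends to a continuous map $\langle\cdot,\cdot\rangle:\mathcal H\times\mathcal H\to\mathcal L$.

A sequence of random policies is *admissible* if its sizes are at most $2^ch$ for some constant $c$. Admissible policies are directed under union. Let $U$ be a random set that does not depend on $i$. Acting pointwise, $R_r^\sigma(U)$ and $M_r^\sigma(U)$ are decreasing nets of positive contractions on $\mathcal H$. Such nets converge strongly. Denote their limits by $R_r(U)$ and $M_r(U)$.

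The limits are symmetric for the $\mathcal L$-valued inner product. Continuous functions preserve strong limits of positive contractions, so

$$R_r(U)=\phi_r(M_r(U)). \tag{A.4}$$

Call a field *slow* if replacing $i$ by $i+1$, cyclically, does not change it as an element of $\mathcal H$. Constants are slow. Linear combinations and multiplication by $Y_l$ preserve slowness.

**Lemma A.4.** Let $O^\sigma$ denote $R_r^\sigma(U)$ or $M_r^\sigma(U)$, with limit $O$. Define pointwise

$$\beta_s(x)=\min_{\operatorname{size}(\sigma)\le s}\langle x,O^\sigma x\rangle.$$

Let $x$ be slow, and let $\sigma_*$ be any measurable minimizer for $s=h$. Then:

(a) $\beta_h(x)=\beta_{2^ch}(x)$ in $\mathcal L$, for every integer $c\ge0$;

(b) $Ox=O^{\sigma_*}x$ in $\mathcal H$;

(c) the field $O^{\sigma_*}x$ is slow.

*Proof.* (a) Write $x(i)$ to show the dependence on the scale. Since $i$ is uniform, $\mathbb E\beta_{2^i}(x(i))$ is unchanged by a cyclic shift of $i$ by $c$. The shift wraps around with probability at most $c/I_n\to0$. The functions $\beta_s$ are uniformly Lipschitz on bounded sets, so slowness allows us to replace $x(i+c)$ by $x(i)$. Thus $\beta_h(x)-\beta_{2^ch}(x)$ has limiting mean zero. It is nonnegative, which proves (a).

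(b) Let $\sigma\supseteq\sigma_*$ have size at most $2^ch$. Then $O^{\sigma_*}-O^\sigma$ is a positive contraction, and

$$\|(O^{\sigma_*}-O^\sigma)x\|^2\le\langle x,(O^{\sigma_*}-O^\sigma)x\rangle\le\beta_h(x)-\beta_{2^ch}(x). \tag{A.5}$$

By (a), the net $O^\sigma x$ is constant beyond $\sigma_*$.

(c) For $i<I_n$, put $\sigma=\sigma_*(i)\cup\sigma_*(i+1)$. By (A.5) and (a), replacing the minimizer by $\sigma$ at either scale has negligible effect in mean square. The two resulting vectors differ by at most $\|x(i+1)-x(i)\|$. The case $i=I_n$ has vanishing probability. ∎

There are finitely many policies for each $n$, so ties can be broken in a fixed order. With that choice, $Ox$ has a representative that depends only on $x$, $U$ and $i$.

### A.5 One probe behaves like its average

**Lemma A.5.** Let $(\xi,\rho)$ be a level-$r$ probe with set $V$. Suppose that $U$ and the slow fields $x,y$ do not depend on this probe. Then, in $\mathcal L$,

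$$\mathbb E_\rho\,\langle y,R_{r-1}(U\cup V)x\rangle=\langle y,M_r(U)x\rangle.$$

The left side averages over the rate only. The labels remain a single draw.

*Proof.* By symmetry and polarization, we may take $y=x$. Write

$$\beta_s(U')=\min_{\operatorname{size}(\sigma)\le s}\langle x,R_{r-1}^\sigma(U')x\rangle.$$

By Lemma A.4(b), the left side is $\mathbb E_\rho\beta_h(U\cup V)$. A policy for $M_r$ can be optimized separately for each value of $V$, so the right side is $\mathbb E_{\rho,\xi}\beta_h(U\cup V)$. By Lemma A.4(a), we may replace $\beta_h$ on both sides by

$$\bar\beta=\frac1h\sum_{s=h}^{2h-1}\beta_s.$$

The set function $\bar\beta$ is increasing and takes values in $[0,\|x\|^2]$. By (A.1), $\beta_{s+1}(U'\cup\{j\})\le\beta_s(U')$. Telescoping in $s$ gives

$$0\le\bar\beta(U'\cup\{j\})-\bar\beta(U')\le\|x\|^2/h. \tag{A.6}$$

Condition on all auxiliary variables other than this probe. Let $\partial_j$ be the increase in $\bar\beta(U\cup V)$ from including $j$ in $V$ rather than excluding it. For a Bernoulli set of rate $\rho$, the Efron–Stein inequality and the Margulis–Russo formula (O'Donnell, 2014, Chapter 8) state that

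$$\operatorname{Var}_\xi\bar\beta\le\rho(1-\rho)\sum_j\mathbb E_\xi\partial_j^2,\qquad\frac d{d\rho}\mathbb E_\xi\bar\beta=\sum_j\mathbb E_\xi\partial_j.$$

Combining these with (A.6),

$$\frac1{q_r}\int_{q_r}^{2q_r}\operatorname{Var}_\xi\bar\beta\,d\rho\le\frac{2\|x\|^2}h\int_{q_r}^{2q_r}\frac d{d\rho}\mathbb E_\xi\bar\beta\,d\rho\le\frac{2\|x\|^4}h.$$

Since $\mathbb E(1/h)\le1/I_n\to0$, Jensen's inequality finishes the proof. ∎

### A.6 Proofs of the main results

*Proof of Proposition A.2.* If the claim fails for the parameters of Section A.3, there is a sequence of counterexamples with $\kappa_n\to0$. We may assume $\gamma_n\le1$. Apply Section A.4 to this sequence.

Let $\Theta_r\in\mathcal L$ be (3.3), expanded down to the occurrences of $\mathsf R_r(U)$, with $R_r(U)$ substituted for them. Applying Lemma A.4 along each word shows that the trimmed evaluation equals $\Theta_0$, however ties are broken. Hence $\widehat\theta$ is the average of $\Theta_0$ over $i$ and all rates.

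Fix a level-$r$ probe. It appears in at most one factor of each word of $\Theta_{r-1}$. A word containing it has the form

$$\langle y,R_{r-1}(U\cup V)x\rangle,$$

where $x$ and $y$ result from applying the remaining factors to $1$. By Lemma A.4, these fields are slow and have representatives that do not depend on the probe. Lemma A.5 lets us replace this factor by $M_r(U)$ after averaging over its rate.

Do this for the level-$r$ probes one at a time. Lemma A.4 also covers the factors already replaced, and averaging is a contraction on $\mathcal L$. Each occurrence of $\mathsf R_r(U)$ then becomes $\pi_r(M_r(U))$. By (A.3) and (A.4), this operator is within $\tau_r$ of $R_r(U)$. Thus

$$\big\|\mathbb E_{\text{rates}}\Theta_{r-1}-\mathbb E_{\text{rates}}\Theta_r\big\|_{\mathcal L}\le K'_r\tau_r\le\frac{\varepsilon}{4D}. \tag{A.7}$$

It remains to compare $\Theta_D$ with $\theta$. Put $R=R_D(B)$ and $u_l=f_1\cdots f_l$. The function

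$$\psi(u)=\prod_{s\le l}\int Y_s\,dQ(u)$$

is $m$-Lipschitz with values in $[0,1]$. By (A2), $\|u_l-\psi(\eta)\|\le m\sqrt{\gamma_n}$. Admissible policies have size $O(\kappa_n^{-1/4})$, so Lemma A.3 applies to each of them and passes to the strong limit. With $\gamma_\infty=\lim_n\gamma_n$, we obtain

$$\|Ru_l-u_l\|_{\mathcal H}\le\frac\varepsilon{4m}+m\sqrt{\gamma_\infty}.$$

Since $\phi_r(0)=0$, we have $R=P_{[d]}RP_{[d]}$. The vectors $x_0=u_0=1$ and $x_l=RY_lx_{l-1}$ therefore satisfy $x_l=Rf_lx_{l-1}$, and

$$\|x_l-u_l\|_{\mathcal H}\le\|x_{l-1}-u_{l-1}\|_{\mathcal H}+\|Ru_l-u_l\|_{\mathcal H}.$$

As $\Theta_D=\langle1,x_m\rangle$ and $\theta=\langle1,u_m\rangle$, it follows that $\|\Theta_D-\theta\|_{\mathcal L}\le\varepsilon/4+m^2\sqrt{\gamma_\infty}$. Adding (A.7) over $r$ gives

$$\lim_n\mathbb E|\widehat\theta-\theta|\le\varepsilon/2+m^2\sqrt{\gamma_\infty}.$$

This contradicts the choice of the sequence. ∎

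*Proof of Theorem 3.3.* Condition on $X=x$. The conditional law satisfies (A2) with some $\gamma(x)$, where $\mathbb E\gamma(X)\le\gamma$. For almost every $x$, the construction of Section 3.1 is the one in Proposition A.2 for this conditional law.

Let $m_*$ bound the degrees of the polynomials in Lemma A.1, and let $K_2\ge1$ bound the sums of their absolute coefficients. Both depend only on $\varepsilon$ and $\Lambda$. Apply Proposition A.2 to each monomial with accuracy $\varepsilon/(2K_2)$, taking $\kappa$ small enough for all of them. All monomials may use the same audit set, because we combine their errors only by the triangle inequality. Lemma A.1 and Jensen's inequality give the first bound with $K=K_2m_*^2$. Clipping cannot increase the error.

For the second bound, (2.1) and $|1-2G|\le1$ give, for each realization of the construction,

$$\sup_G|\mathrm{IBS}_{\mathrm{Aud}}(G)-\mathrm{IBS}(G)|\le\int_0^1\mathbb E_X|\widehat S(t,0\mid X)-S(t,0\mid X)|\,dt.$$

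Take expectations. ∎

*Proof of Corollary 3.4.* The construction depends on a finite probability table of covariates, features and outcome cells. The empirical table converges almost surely and eventually has the population support.

There are finitely many words and sequences of trimming choices, and a choice that is not a population minimizer is worse by a positive margin. By induction along each word, all empirical choices are eventually population minimizers. Every limit point of the empirical $\widehat\theta$ is therefore a population value under some way of breaking ties.

Proposition A.2 covers the rule that selects the worst such value for each draw of $B$ and the labels. All quantities are bounded, so the reverse Fatou lemma gives the first bound. The second follows because the empirical law of $X$ converges in total variation. ∎

### A.7 Proofs for Section 4

*Proof of Corollary 4.1.* Given $A_0$, each remaining feature is held out independently with probability $p_0/(1-p+p_0)\ge p_0$. Thin this set to rate $p_0$. Conditions (A1) and (A2) persist when $W_{A_0}$ is moved into $X$, since its contribution to $\eta$ can be absorbed into the link. Theorem 3.3 gives (a).

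For (b), let $U_a$ be a Bernoulli set of rate $a$, and put

$$v(a)=\int_0^1\mathbb E\big[\Pr(E>t\mid X,W_{U_a})^2\big]dt.$$

This function is nondecreasing and takes values in $[0,1]$. By orthogonality of martingale increments, allowing the forecast to use $W_{\mathcal A}$ adds at most $(v(p)-v(p-p_0))^{1/2}$ to the expected error. Moreover,

$$\int_{p_0}^1\big(v(p)-v(p-p_0)\big)\,dp\le p_0.$$

The rates for which $p<p_0$ or the added error exceeds $\varepsilon$ thus have measure at most $p_0+p_0/\varepsilon^2\le\varepsilon$. ∎

*Proof of Proposition 4.2.* The stated parameters follow from Section 4.1 and $2\,\mathbb Ee^\eta\le2e^{1/2}<4$. Put $Z_t=\exp(-te^\eta)$. The oracle score of $G\equiv0$ is $J=\int_0^1\mathbb EZ_t\,dt$.

For $U\subseteq[d]$, define a second model whose only features are $W_U$. In it, $E$ and $C$ are conditionally independent with common hazard

$$\frac{\mathbb E[e^\eta Z_t^2\mid W_U]}{\mathbb E[Z_t^2\mid W_U]}.$$

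Both models give the same law of $(W_U,T,\delta)$. The new hazard is at most $\mathbb E[e^\eta\mid W_U]$, because $Z_t$ decreases in $\eta$. The new link is an average of translates of the old one. The second model therefore has the same parameters.

Its event and censoring survival curves both equal $\mathbb E[Z_t^2\mid W_U]^{1/2}$. Let $J_U$ be its oracle score. Since $Z_t\in[0,1]$,

$$J_U-J\ge\frac12\int_0^1\mathbb E\operatorname{Var}(Z_t\mid W_U)\,dt.$$

Let $U$ have rate $a$. Conditioning on $W_U$ retains a given nonconstant term of the Walsh expansion of $Z_t$ with probability at most $a$. Hence

$$\mathbb E_UJ_U-J\ge c_0(1-a),\qquad c_0=\inf_d\frac12\int_0^1\operatorname{Var}(Z_t)\,dt.$$

The integral is positive for each $d$ and has a positive limit by the central limit theorem, so $c_0>0$.

The IPCW score in (a) is exactly $J_{\mathcal A}$, which proves (a). For (b), draw $U$ at rate $p/p'$ and then draw $\mathcal A\subseteq U$ at rate $p'$. The rule receives the same input from the original model, recorded at rate $p$, and from the second model, recorded at rate $p'$. Its two expected errors sum to at least $c_0(1-p/p')$. Either the first is at least half of this, or the second is at least half of it for some fixed $U$. ∎
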